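\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[top=3cm,bottom=2cm,left=2.5cm,right=2cm]{geometry}
\numberwithin{equation}{section}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\one{\mathbf 1}
\def\K{\mathcal K}
\def\Ex{\mathcal E}
\def\HH{\mathcal H}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\renewcommand{\arraystretch}{1.3}

\begin{document}

\begin{center}
{\large\bf The Minimal Degree of $U$-statistics Characterizing the Power Function Distribution, with and without Puri--Rubin Ranks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
The integral Puri--Rubin statistic for the power function family is, asymptotically, a $U$-statistic of degree three. We find the least degree at which statistics of this kind can have positive Bahadur slope under every continuous alternative on $(0,1)$. For kernels that depend on the joint ranks of the observations and their ratios, it is five for one kernel and four for a finite system. For arbitrary bounded kernels invariant under $X\mapsto X^c$, it is four for one kernel and three for a finite system. The last value comes from a characterization of the exponential law by just two scale-free moments of three observations. It yields a test of degree three with positive slope under all continuous alternatives, whose local efficiency under regular alternatives is never below that of the integral Puri--Rubin test.
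\end{quote}

\section{Introduction}

Let $X_1,X_2,\dots$ be i.i.d.\ observations with a continuous d.f.\ $F$ on $(0,1)$. We consider the composite hypothesis $H_0$ that $F(x)=x^\lambda$ for some $\lambda>0$. Put $Y_i=-\ln X_i$. Then $H_0$ says that $Y_i$ has an exponential law $\Ex_\lambda$, and the ratio $\min(X_i/X_j,X_j/X_i)$ becomes $|Y_i-Y_j|$. We work on this scale throughout. The following characterization is due to Puri and Rubin \cite{PR}; for laws without a density see \cite{LR}, \cite{St}.

\smallskip
\emph{If $Y_1,Y_2$ are i.i.d.\ positive random variables with a continuous law, then $|Y_1-Y_2|$ is distributed as $Y_1$ iff this law is exponential.}
\smallskip

Nikitin and Volkova \cite{NV} based two tests on this property. Their integral statistic $I_n^{PR}$ is asymptotically equivalent to the $U$-statistic with the kernel $\Psi_{PR}$, the symmetrization of
$$
\one\{|y_1-y_2|>y_3\}-\tfrac12 .
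$$
Up to an affine change this is the statistic of Hollander and Proschan \cite{HP}. It is highly efficient under the alternatives $G_1,G_2,G_3$ studied in \cite{NV}, but its limit vanishes under some other alternatives. The Kolmogorov type statistic $D_n^{PR}$ of \cite{NV} detects every continuous alternative, at the price of a supremum over infinitely many kernels. We ask whether one kernel, or finitely many, can do the same, and how many arguments they need.

By a \emph{kernel of degree $m$} we mean a bounded measurable function $\Psi$ on $(0,\infty)^m$. If the $Y_i$ have the law $P$, the corresponding $U$-statistic $U_n(\Psi)$ converges a.s.\ to
$$
b_\Psi(P)=\E\,\Psi(Y_1,\dots,Y_m).
$$
Symmetrization and the addition of dummy arguments do not change $b_\Psi$. The kernel is \emph{centred} if $b_\Psi(\Ex_\lambda)=0$ for all $\lambda$. A finite system of centred kernels is \emph{characterizing} if the exponential laws are the only continuous laws at which all the functionals $b_\Psi$ vanish. We consider three classes $\K_1\subset\K_2\subset\K_3$.

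\begin{itemize}
\item $\K_1$ consists of the functions of the indicators $\one\{y_i<y_j\}$ and $\one\{|y_i-y_j|>y_k\}$ with distinct $i,j,k$. It contains $\Psi_{PR}$.
\item $\K_2$ consists of the functions of the \emph{Puri--Rubin ranks}, that is, of the relative order of all the numbers $y_k$ and $|y_i-y_j|$. Both $I_n^{PR}$ and $D_n^{PR}$ are functions of the Puri--Rubin ranks of the sample.
\item $\K_3$ consists of all kernels with $\Psi(cy)=\Psi(y)$ for $c>0$. This is the invariance under $X\mapsto X^c$ which makes the null distribution free of $\lambda$.
\end{itemize}
Ties have probability zero under continuous laws and are ignored. We show in Section 4 that a system in $\K_3$ is characterizing iff the $P$-values of $\max_\Psi|U_n(\Psi)|$ decrease exponentially under every continuous alternative.

\begin{theorem}\label{main}
The least degree of a characterizing kernel, and of a finite characterizing system, is given in Table~\ref{t1}. Each value in the last column is attained by a system of at most two kernels.
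\end{theorem}

\begin{table}[ht]\centering
\caption{\it Minimal degrees.}\label{t1}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Class & One kernel & Finite system\\
\hline
$\K_1$ & 5 & 5\\
$\K_2$ & 5 & 4\\
$\K_3$ & 4 & 3\\
\hline
\end{tabular}
\end{table}

Thus no other kernel of degree three can repair $I_n^{PR}$, and the restriction to Puri--Rubin ranks costs exactly one argument in each column.

The closest earlier results concern independence. Hoeffding's rank statistic \cite{H48} has degree five, and degree four is sufficient by \cite{Ya}, \cite{BD}. Kr\'al' and Pikhurko \cite{KP} showed that the rank patterns of four points force independence, while those of three points do not. Efficiencies of such pattern tests are studied in \cite{BG}. The second row of Table~\ref{t1} shows a different picture: the patterns of four observations force the hypothesis, but no single linear combination of their probabilities does.

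For the exponential law, Kotlarski \cite{Ko} proved that the whole joint law of the ratios of three observations is characteristic. Theorem~\ref{two} below replaces this law by two of its moments. Characterizations by finitely many moments of order statistics or records are known \cite{TL}, but they involve unbounded functions which are not scale invariant. Cupari\'c, Milo\v{s}evi\'c and Obradovi\'c \cite{CMO} obtained a consistent Puri--Rubin test from a kernel of degree four. Their kernel is not scale invariant, and $\lambda$ is estimated. Theorem~\ref{one3} shows that degree four is minimal for one bounded kernel even without invariance. For other tests based on characterizations see the survey \cite{N17}. We are not aware of earlier lower bounds on the degree in this problem, apart from the classical failure of two observations.

Sections 2 and 3 contain the proof of Theorem~\ref{main}, and Section 4 its consequences for Bahadur efficiency. We denote by $\xi_1,\xi_2,\dots$ independent standard exponential variables, and by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the scalar product and the norm of $L_2(\Ex_1)$. The projection of a symmetric kernel $\Psi$ is $\psi(t)=\E\,\Psi(t,\xi_2,\dots,\xi_m)$.

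\section{Kernels of degree three}

No system of degree two in $\K_3$ is characterizing. Indeed, if $Y_i=1/\xi_i$, then $(Y_1,Y_2)$ is proportional to $(\xi_2,\xi_1)$, so all such kernels have their null expectations. We therefore begin with degree three.

\medskip
\textbf{One kernel.} Fix $0<\delta<1$. Let $\HH_\delta$ be the set of $h\in C_c^\infty(0,\infty)$ with $\langle h,1\rangle=0$ and $\sup|h|<\delta$, and let $P_h$ be the law with density $(1+h(y))e^{-y}$. This density equals $e^{-y}$ for large $y$, so $P_h$ is not exponential unless $h=0$.

\begin{lem}\label{sign}
Let $\Psi$ be a symmetric centred kernel such that $b_\Psi(P_h)\ne0$ for all $h\in\HH_\delta\setminus\{0\}$. Then these numbers have the same sign, and $\psi=0$ a.e.
\end{lem}

\begin{proof}
Any two points of $\HH_\delta\setminus\{0\}$ can be joined in this set by at most two segments, and $b_\Psi(P_h)$ is a polynomial along each segment. Hence its sign is constant. Consequently $\theta\mapsto b_\Psi(P_{\theta h})$ has a local extremum at $0$, and its derivative $m\langle\psi,h\rangle$ there vanishes for every $h\in\HH_\delta$. So $\psi$ is a.e.\ constant, and the constant is $b_\Psi(\Ex_1)=0$.
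\end{proof}

\begin{theorem}\label{one3}
No centred kernel of degree three, scale invariant or not, is characterizing.
\end{theorem}

\begin{proof}
Suppose that $\Psi$ is symmetric and characterizing. Applying Lemma~\ref{sign} to $\Psi(\cdot/\lambda)$, we see that
$$
\psi_\lambda(t):=\iint\Psi(t,y,z)\,\Ex_\lambda(dy)\,\Ex_\lambda(dz)=0\quad\text{a.e.}
$$
for every $\lambda$. Let $P=(1-\theta)\Ex_1+\theta\Ex_r$ with $0<\theta<1$ and $r>1$. This is the contamination alternative $G_1$ of \cite{NV}. At least two of any three observations come from the same component, and therefore
$$
b_\Psi(P)=3\theta(1-\theta)^2\int\psi_1\,d\Ex_r+3\theta^2(1-\theta)\int\psi_r\,d\Ex_1=0 .
$$
As $P$ is not exponential, this is a contradiction.
\end{proof}

\textbf{Two kernels.} Consider the bounded scale invariant functions
$$
q=\frac{y_1y_2}{(y_1+y_2)^2},\qquad v=\frac{y_1y_2y_3}{(y_1+y_2+y_3)^3}.
$$
Under $H_0$ the normalized sample is uniform on the simplex, whence $\E q=\frac16$, $\E q^2=\frac1{30}$ and $\E v=\frac1{60}$. So the kernels
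\begin{equation}\label{pair}
\Psi_1=q-\tfrac16,\qquad \Psi_2=3q^2-4v-\tfrac1{30}
\end{equation}
are centred.

\begin{theorem}\label{two}
Let $P$ be any law on $(0,\infty)$. Then $b_{\Psi_1}(P)=b_{\Psi_2}(P)=0$ iff $P$ is exponential.
\end{theorem}

The two equations express equality in an inequality of Sz.-Nagy \cite{SN} between $\int p^2$, $\int p^3$ and $\int p'^2$, whose extremal function is the logistic density. We include the classical argument for the case we need.

\begin{proof}
Assume that both equations hold. Put $L(s)=\E e^{-sY_1}$ and
$$
p(u)=-\frac{d}{du}L(e^u)=\E\big[e^uY_1\exp(-e^uY_1)\big],\qquad u\in\mathbb R .
$$
This function is positive and real analytic, and it tends to $0$ at $\pm\infty$. By Fubini's theorem and the substitution $s=e^u$,
\begin{align*}
\int p^2\,du&=\E\int_0^\infty sY_1Y_2e^{-s(Y_1+Y_2)}ds=\E q,\\
\int p^3\,du&=\E\int_0^\infty s^2Y_1Y_2Y_3e^{-s(Y_1+Y_2+Y_3)}ds=2\E v,\\
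\int p'^2\,du&=\E\int_0^\infty sY_1Y_2(1-sY_1)(1-sY_2)e^{-s(Y_1+Y_2)}ds=\E(6q^2-q).
\end{align*}
Our assumptions thus give $\int p^2=\frac16$ and $\int(p'^2-4p^3)=-\frac1{10}$.

Let $M=\max p$. Since $p$ rises from $0$ to $M$ and returns to $0$,
$$
\int|p'|\,p\sqrt{M-p}\,du\ge2\int_0^M t\sqrt{M-t}\,dt=\frac8{15}M^{5/2}.
$$
Expanding the square, we obtain
$$
0\le\int\Big(|p'|-2p\sqrt{M-p}\Big)^2du\le-\frac1{10}+\frac23M-\frac{32}{15}M^{5/2}.
$$
The right-hand side is strictly concave in $M$, and its maximum is $0$, attained at $M=\frac14$. Hence $M=\frac14$ and $p'^2=p^2(1-4p)$. Differentiation gives $p''=p-6p^2$ wherever $p'\neq0$, and so everywhere, by analyticity. At a point of maximum $u_0$ we have $p=\frac14$ and $p'=0$. The unique solution with these initial data is
$$
p(u)=\frac{e^{u-u_0}}{(1+e^{u-u_0})^2}.
$$
As $L(\infty)=0$, it follows that $L(s)=(1+se^{-u_0})^{-1}$.
\end{proof}

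\textbf{Puri--Rubin ranks.} Nothing similar is possible in $\K_2$. We use the implicit function argument familiar from the theory of finite forcing, cf.\ \cite{LS}, \cite{Ku}. For a measurable set $A\subset(0,\infty)^m$ put
$$
\pi_A(t)=\sum_{i=1}^m\P\{(\xi_1,\dots,\xi_m)\in A\mid\xi_i=t\}.
$$
This is $m$ times the projection of the symmetrized indicator of $A$.

\begin{lem}\label{ift}
Suppose that $1,\pi_{A_1},\dots,\pi_{A_N}$ are linearly independent in $L_2(\Ex_1)$. Then for every $\delta$ there is $h\in\HH_\delta\setminus\{0\}$ such that each $A_j$ has the same probability under $P_h^{\otimes m}$ as under $\Ex_1^{\otimes m}$.
\end{lem}

\begin{proof}
The functionals $h\mapsto\langle\pi_{A_j},h\rangle$ are linearly independent on the linear span of $\HH_\delta$, and hence on some $(N+1)$-dimensional subspace of it. They are the differentials at $0$ of the polynomials $h\mapsto P_h^{\otimes m}(A_j)$. By the implicit function theorem, the common level set of these polynomials through $0$ contains a curve in that subspace.
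\end{proof}

\begin{theorem}\label{rank3}
For every $\delta$ there is $h\in\HH_\delta\setminus\{0\}$ such that the Puri--Rubin ranks of three observations have the same distribution under $P_h$ as under $H_0$. Hence no system of degree three in $\K_2$ is characterizing.
\end{theorem}

\begin{proof}
For an ordered triple $0<a<b<c$ the ranks are determined by its position relative to the five planes
$$
b=2a,\quad c=2a,\quad c=2b,\quad c=a+b,\quad a+c=2b .
$$
Inside the ordered cone three of them meet along the ray through $(1,2,3)$, and two meet along each of the rays through $(1,2,4)$ and $(2,3,4)$. There are no other interior intersections. The cone is thus cut into $1+5+(2+1+1)=10$ parts, and the symmetric kernels of degree three in $\K_2$ form a space of dimension at most $10$.

Table~\ref{t2} lists nine sets whose indicators belong to $\K_2$. Each function $\pi_A$ is a sum of three elementary integrals. For instance, in row 4 the conditions $x=t$, $y=t$ and $z=t$ give, respectively,
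$$
\int_{2t}^\infty e^{-t-2y}dy=\frac{e^{-5t}}2,\qquad
\int_0^{t/2}e^{-t-2x}dx=\frac{e^{-t}-e^{-2t}}2,\qquad
\frac13\int_0^tse^{-s}ds .
$$

\begin{table}[ht]\centering
\caption{\it Sets of points $(x,y,z)$ and their functions $\pi_A$, up to additive constants.}\label{t2}
\medskip
\begin{tabular}{|c|l|l|}
\hline
 & $A$ & $\pi_A(t)$\\
\hline
1 & $2x<y$ & $e^{-2t}-e^{-t/2}$\\
2 & $x+y<z$ & $-te^{-t}$\\
3 & $x+y<2z$ & $-(1+2t)e^{-2t}+\frac43e^{-t/2}$\\
4 & $2x<y,\ x+y<z$ & $\frac12e^{-5t}-\frac12e^{-2t}+(\frac16-\frac t3)e^{-t}$\\
5 & $2x<y,\ 2y<x+z$ & $\frac13e^{-5t}+\frac t2e^{-2t}+\frac13e^{-t}-\frac23e^{-t/2}$\\
6 & $2x<y,\ x<z$ & $\frac23e^{-3t}-\frac12e^{-t}$\\
7 & $2x<y,\ 2x<z$ & $e^{-4t}-\frac23e^{-3t/2}$\\
8 & $2x<y,\ x+y<2z$ & $\frac23(e^{-7t/2}-e^{-5t/4}+e^{-t/2})-\frac13(1+2t)e^{-2t}$\\
9 & $2x<y,\ 2y<z$ & $\frac13e^{-6t}-e^{-5t/2}+e^{-2t}+\frac23e^{-3t/4}-e^{-t/2}$\\
\hline
\end{tabular}
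\end{table}

Suppose that a linear combination of the rows is constant. The terms $e^{-6t}$, $e^{-7t/2}$, $e^{-4t}$ and $e^{-3t}$ exclude rows 6--9. Among the remaining rows, $e^{-5t}$ and $e^{-t}$ occur only in rows 4 and 5, with the non-proportional coefficients $(\frac12,\frac16)$ and $(\frac13,\frac13)$. These rows are therefore excluded too. Then $te^{-2t}$, $te^{-t}$ and $e^{-2t}$ exclude rows 3, 2 and 1 in turn.

It follows that the nine symmetrized indicators and the constant are linearly independent, so they span the space above. By Lemma~\ref{ift} there is $h\neq0$ for which all kernels of degree three in $\K_2$ have their null expectations under $P_h$.
\end{proof}

\section{Kernels of degree four and five}

In this section $P$ is continuous and $S(t)=\P\{Y_1>t\}$, so that $S(Y_1)$ is uniform on $(0,1)$. We shall use the following remark. \emph{If a continuous non-increasing function $\tilde S:[0,\infty)\to[0,1]$ equals $S$ $P$-a.e., then $\tilde S=S$.} Indeed, the two functions agree on the support of $P$. On each complementary interval $S$ is constant, and monotonicity forces $\tilde S$ to take the same value.

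\medskip
\textbf{Constructions.} The usual $\omega^2$ construction gives a kernel of degree five in $\K_1$:
\begin{equation}\label{five}
\big(\one\{|y_1-y_2|>y_5\}-\one\{y_1>y_5\}\big)\big(\one\{|y_3-y_4|>y_5\}-\one\{y_3>y_5\}\big).
\end{equation}
Its expectation is $\int(\P\{|Y_1-Y_2|>t\}-S(t))^2P(dt)$. By the remark and the Puri--Rubin theorem it is characterizing.

To lower the degree we use the equation $S(2t)=S^2(t)$ of Desu \cite{De}. On its own it has non-exponential solutions, but together with $S(3t)=S^3(t)$ it is known to have none, see \cite{GK}. Put
\begin{align*}
\Psi_3={}&\one\{2y_1<y_2\}\big(\one\{2y_1<y_3\}-2\cdot\one\{y_1<\min(y_3,y_4)\}\big)+\tfrac15,\\
\Psi_4={}&\one\{y_1+y_2<y_3\}\big(6\cdot\one\{2y_3<y_4\}-\tfrac34\big)+\tfrac1{16},\\
\Psi_5={}&\one\{3y_1<\min(y_2,y_3)\}-2\cdot\one\{y_1<y_2,\ 2y_1<y_3,\ 3y_1<y_4\}\\
&+\tfrac23\,\one\{2y_1<\min(y_2,y_3,y_4)\}+\tfrac1{21}.
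\end{align*}
The inequality $2y_i<y_j$ is equivalent to $y_i<|y_i-y_j|$. Hence $\Psi_3,\Psi_4\in\K_2$, while $\Psi_5\in\K_3$.

\begin{theorem}\label{four}
The system $\{\Psi_3,\Psi_4\}$ is characterizing, and so is the single kernel $\Psi_5$.
\end{theorem}

\begin{proof}
Since $\int S^4dP=\frac15$, we have
$$
b_{\Psi_3}(P)=\int\big(S(2t)-S^2(t)\big)^2P(dt).
$$
By the remark, applied to $\sqrt{S(2t)}$, this vanishes iff $S(2t)=S^2(t)$ for all $t$. Assume this identity, which holds in particular under $H_0$. Then the measure $2S\,dP$, which is the law of $\min(Y_1,Y_2)$, is also the law of $Y_1/2$. Put $A=S(Y_1)$, $B=S(Y_2)$ and $C=S(Y_1+Y_2)$. We get
\begin{align*}
\E\,ABC^2&=\tfrac14\,\E\,S^2\big(\tfrac{Y_1+Y_2}2\big)=\tfrac14\,\P\{Y_1+Y_2<Y_3\},\\
\E\,C^3&=3\,\E\big[S^2(Y_3);\,Y_3>Y_1+Y_2\big]=3\,\P\{Y_1+Y_2<Y_3,\ 2Y_3<Y_4\},
\end{align*}
and $\E A^3B^3=\frac1{16}$. Therefore
$$
b_{\Psi_4}(P)=\E\big(2C^3-3ABC^2+A^3B^3\big)=\E\,(C-AB)^2(2C+AB).
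$$
This is zero under $H_0$. Conversely, if it is zero, then $C=AB$ a.s. Integration over $Y_2$ gives
$$
\P\{|Y_1-Y_2|>t\}=2\,\E S(t+Y_2)=S(t)
$$
for $P$-a.e.\ $t$, and hence for all $t$. By the Puri--Rubin theorem $P$ is exponential.

For the last kernel write $S_k=S(kY_1)$. Since $\E S_1^6=\frac17$,
\begin{align*}
b_{\Psi_5}(P)&=\E\big(S_3^2-2S_1S_2S_3+\tfrac23S_2^3+\tfrac13S_1^6\big)\\
&=\E(S_3-S_1S_2)^2+\tfrac13\,\E\,(S_2-S_1^2)^2(2S_2+S_1^2).
\end{align*}
By the remark this vanishes iff $S(2t)=S^2(t)$ and $S(3t)=S^3(t)$ for all $t$. In that case $S>0$, because $S(t)=0$ would imply $S(2^{-k}t)=0$ for all $k$. The continuous function $t^{-1}\ln S(t)$ is then invariant under the dense multiplicative group $\{2^j3^k:j,k\in\mathbb Z\}$, and so it is constant.
\end{proof}

\textbf{One kernel based on ranks.} We now show that $\Psi_3$ and $\Psi_4$ cannot be replaced by one kernel of $\K_2$. The \emph{chambers} of a finite family of hyperplanes through the origin are the connected components of the complement of their union in $(0,\infty)^4$. The next lemma says that a step kernel whose expectation has a fixed sign cannot use any comparison of more than two observations.

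\begin{lem}\label{jump}
Let a symmetric centred kernel $\Psi$ of degree four be constant on each chamber of such a family, and let $b_\Psi(P_h)\ge0$ for all $h\in\HH_\delta$. Then, apart from its values on the hyperplanes, $\Psi$ is constant on each chamber of the subfamily of hyperplanes whose equations involve at most two coordinates.
\end{lem}

\begin{proof}
The idea is that a perturbation of frequency $\omega$ turns a jump of $\Psi$ into a term of order $1/\omega$, which changes sign with $\omega$.

For $\nu\in\mathbb R^4\setminus\{0\}$ let $\sigma$ be the surface measure on $\nu^\perp\cap(0,\infty)^4$, and let
$$
J_\nu(y)=\lim_{\varepsilon\downarrow0}\big(\Psi(y+\varepsilon\nu)-\Psi(y-\varepsilon\nu)\big)
$$
be the jump of $\Psi$ across $\nu^\perp$. It is defined $\sigma$-a.e., and it is zero if $\nu^\perp$ is not in the family. Let $\Theta(y)=\prod_{l=1}^4\Theta_l(y_l)$, where $\Theta_l\in C_c^\infty(0,\infty)$ if $\nu_l\neq0$, and $\Theta_l(t)=e^{-t}$ if $\nu_l=0$. We claim that
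\begin{equation}\label{osc}
\omega\int_{(0,\infty)^4}\Psi(y)\Theta(y)e^{i\omega\nu\cdot y}dy\ \longrightarrow\ \frac i{|\nu|}\int J_\nu\Theta\,d\sigma
\end{equation}
both as $\omega\to+\infty$ and as $\omega\to-\infty$. To see this, integrate by parts in the direction $\nu$ in each chamber. By the choice of $\Theta$, the boundary of the orthant contributes nothing. The left-hand side of \eqref{osc} becomes $i|\nu|^{-2}\int e^{i\omega\nu\cdot y}\mu(dy)$, where $\mu=\partial_\nu(\Psi\Theta)$. This finite measure is the sum of $\Psi\,\partial_\nu\Theta\,dy$ and of measures with integrable densities on the hyperplanes. On $\nu^\perp$ the phase is zero and the density is $|\nu|J_\nu\Theta$. All the other contributions tend to zero by the Riemann--Lebesgue lemma. This proves \eqref{osc}.

Now fix a hyperplane $a^\perp$ involving $j\in\{3,4\}$ coordinates. By symmetry we may assume that the nonzero coordinates of $a$ are $a_1,\dots,a_j$. For real $\chi_1,\dots,\chi_j\in C_c^\infty(0,\infty)$ and $z\in\mathbb C^j$ put
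$$
g_\omega(t)=\sum_{k=1}^j\chi_k(t)\big(z_ke^{i\omega a_kt}+\bar z_ke^{-i\omega a_kt}\big),\qquad
B(\omega,z)=\int\Psi(y)\prod_{l=1}^4\big(e^{-y_l}+g_\omega(y_l)\big)dy .
$$
We have $\int g_\omega=O(\omega^{-2})$. Fix $\chi_0\in C_c^\infty(0,\infty)$ with integral $1$. For all $z$ in a neighbourhood of $0$ and all $\omega$, the function $e^t\big(g_\omega(t)-\chi_0(t)\int g_\omega\big)$ belongs to $\HH_\delta$. As $\Psi$ is bounded, for these $z$
\begin{equation}\label{pos}
B(\omega,z)\ge-O(\omega^{-2}),\qquad|\omega|\to\infty .
\end{equation}

Expand the product in $B$. The term without $g_\omega$ is zero, since $\Psi$ is centred. Every other term is a monomial in $z,\bar z$ times an integral of the form occurring in \eqref{osc}. Hence $\omega B(\omega,z)$ tends to one and the same polynomial $Q(z,\bar z)$ as $\omega\to+\infty$ and as $\omega\to-\infty$. By \eqref{pos} the first limit is non-negative and the second is non-positive. So $Q$ vanishes near $0$, and all its coefficients are zero. By the symmetry of $\Psi$, the coefficient of $z_1\cdots z_j$ is a sum of $24$ equal terms, and we obtain
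$$
\int J_a(y)\prod_{k\le j}\chi_k(y_k)\prod_{k>j}e^{-y_k}\,\sigma(dy)=0
$$
for all $\chi_1,\dots,\chi_j$.

If $j=4$, this means that $J_a=0$ a.e. If $j=3$, it means that $\int_0^\infty J_a(x,t)e^{-t}dt=0$ for almost all positive $x$ in the plane $a_1x_1+a_2x_2+a_3x_3=0$. Replace $x$ by $sx$ and use the scale invariance of $J_a$. By Fubini's theorem, for almost every $x$,
$$
\int_0^\infty J_a(x,t)e^{-st}dt=0\quad\text{for a.e. }s>0 .
$$
The uniqueness theorem for Laplace transforms again gives $J_a=0$ a.e.

Thus $\Psi$ does not change across any hyperplane involving three or four coordinates. Two chambers lying in one chamber of the subfamily can be joined by a segment which crosses only such hyperplanes, one at a time. The lemma follows.
\end{proof}

\begin{theorem}\label{one4}
No single kernel of degree four in $\K_2$ is characterizing.
\end{theorem}

\begin{proof}
Suppose that $\Psi$ is such a kernel; we may take it symmetric. It is constant on the chambers of the hyperplanes given by the non-trivial equations $y_i+y_j=y_k+y_l$, where $i,j,k,l\in\{0,\dots,4\}$ and $y_0=0$. Those which meet $(0,\infty)^4$ and involve at most two coordinates are $y_i=y_j$ and $y_i=2y_j$. By Lemma~\ref{sign}, either $\Psi$ or $-\Psi$ satisfies the assumptions of Lemma~\ref{jump}. Hence, outside the hyperplanes, $\Psi$ depends only on the signs of $y_i-y_j$ and $y_i-2y_j$.

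For small $\varepsilon>0$ the function
$$
\varphi(t)=t\big(1+\varepsilon\sin(2\pi\log_2t)\big)
$$
is an increasing diffeomorphism of $(0,\infty)$ with $\varphi(2t)=2\varphi(t)$. It preserves all these signs. Therefore $b_\Psi(P)=0$ for the law $P$ of $\varphi^{-1}(\xi_1)$. But this law has the survival function $e^{-\varphi(t)}$ and is not exponential.
\end{proof}

\textbf{Comparisons with distinct indices.} The kernels $\Psi_3$ and $\Psi_4$ compare $|y_i-y_j|$ with $y_i$ itself, which $\Psi_{PR}$ never does. The comparisons allowed in $\K_1$ are not sufficient.

\begin{theorem}\label{rank4}
For every $\delta$ there is $h\in\HH_\delta\setminus\{0\}$ such that every kernel of degree four in $\K_1$ has the same expectation under $P_h$ as under $H_0$.
\end{theorem}

\begin{proof}
Let $a<b<c<d$ be the ordered arguments. A symmetric kernel in $\K_1$ depends only on the sign of $c-a-b$ and on the position of $d$ among the numbers $a+b<a+c<b+c$. The case $d<a+b<c$ is impossible, so these kernels form a space of dimension at most $7$.

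Table~\ref{t3} lists six sets with indicators in $\K_1$. Their functions $\pi_A$ are computed as before. For instance, in row 2 the conditions $x=t$, $y=t$, $z=t$ and $w=t$ give $\frac12e^{-2t}$, $\frac13e^{-t}$, $\frac12(1-e^{-t})^2$ and $\frac14(1-e^{-2t})$.

\begin{table}[ht]\centering
\caption{\it Sets of points $(x,y,z,w)$ and their functions $\pi_A$, up to additive constants.}\label{t3}
\medskip
\begin{tabular}{|c|l|l|}
\hline
 & $A$ & $\pi_A(t)$\\
\hline
1 & $x+y<z$ & $-te^{-t}$\\
2 & $x+y<z,\ x<w$ & $\frac34e^{-2t}-\frac23e^{-t}$\\
3 & $x+y<z,\ x+y<w$ & $-te^{-2t}+\frac16e^{-2t}$\\
4 & $x+y<z,\ x+z<w$ & $\frac23e^{-3t}-\frac98e^{-2t}+\frac12(1-t)e^{-t}$\\
5 & $x+y<z,\ \max(x,y)<w$ & $-\frac1{12}e^{-4t}+\frac32e^{-2t}-\frac43e^{-3t/2}$\\
6 & $x+y<z,\ x+z<w,\ x<y$ & $\frac1{24}e^{-6t}+\frac23(e^{-5t/2}-e^{-t})+\frac98(e^{-4t/3}-e^{-2t})$\\
\hline
\end{tabular}
\end{table}

The first term of each row is absent from the preceding rows. Hence the six functions and the constant are linearly independent, and the six symmetrized indicators together with the constant span our space. It remains to apply Lemma~\ref{ift}.
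\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The row $\K_1$ follows from \eqref{five} and Theorem~\ref{rank4}. In the row $\K_2$, the first entry follows from \eqref{five} and Theorem~\ref{one4}, and the second from Theorems~\ref{four} and \ref{rank3}. In the row $\K_3$, the first entry follows from Theorems~\ref{four} and \ref{one3}. The second follows from Theorem~\ref{two} and the example $Y_i=1/\xi_i$.
\end{proof}

\section{Bahadur slopes and local efficiency}

Let $\Phi_1,\dots,\Phi_N$ be symmetric centred kernels in $\K_3$, and let $L_n$ be the $P$-value of the statistic $T_n=\max_j|U_n(\Phi_j)|$. We define the (lower) slope at an alternative $P$ by
$$
c_T(P)=\liminf_{n\to\infty}\big(-2n^{-1}\ln L_n\big).
$$
It is a.s.\ constant by the Hewitt--Savage law, and it is Bahadur's exact slope \cite{Ba} whenever the limit exists. We need Hoeffding's inequality \cite{H63}: if a centred kernel $\Phi$ of degree $m$ takes values in an interval of length $\ell$, then under $H_0$
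\begin{equation}\label{hoef}
\P\{|U_n(\Phi)|\ge a\}\le2\exp\big(-2\lfloor n/m\rfloor a^2/\ell^2\big).
\end{equation}

\begin{theorem}\label{slope}
We have $c_T(P)>0$ for every continuous non-exponential law $P$ iff the system $\Phi_1,\dots,\Phi_N$ is characterizing.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{hoef} and the law of large numbers. Conversely, let all $b_{\Phi_j}$ vanish at a continuous alternative $P$, so that $T_n\to0$ a.s.\ under $P$.

If all the kernels vanish a.e., then $L_n=1$ under any alternative with a density. Otherwise, for each $\delta$ there are $j$ and $h\in\HH_\delta$ with $b_{\Phi_j}(P_h)\ne0$. Indeed, if this failed, then by homogeneity and polarization each $\Phi_j$ would annihilate all products of test functions. Under $P_h$ the statistic $T_n$ tends to some $2a>0$, and the likelihood ratio with respect to $\Ex_1$ is at most $(1+\delta)^n$. So the null probability of $\{T_n\ge a\}$ is at least $\frac12(1+\delta)^{-n}$ for large $n$. Hence $c_T(P)\le2\ln(1+\delta)$ for every $\delta$, that is, $c_T(P)=0$.
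\end{proof}

Thus every statistic $T_n$ of degree lower than in Table~\ref{t1} has zero slope at some alternative. This concerns the exponential rate only, and does not exclude a slower decrease of the $P$-values.

We finish by showing that, at degree three, positivity of all slopes costs nothing in local efficiency. Call a family of alternatives $P_\theta$ with densities $g(y,\theta)$ \emph{regular} if, as $\theta\to0$,
$$
\frac{g(y,\theta)-e^{-y}}{\theta}\to h(y)e^{-y}\ \text{ in }L_1(dy),\qquad 2K(\theta)\sim\theta^2\|h_0\|^2 .
$$
Here $h\in L_2(\Ex_1)$, its component $h_0$ orthogonal to $1$ and $y$ is assumed nonzero, and $K(\theta)$ is the Kullback--Leibler distance from $P_\theta$ to $H_0$. The alternatives $G_1,G_2,G_3$ of \cite{NV} are regular by Lemma 2.2 there. By \cite[Section 4]{NV}, the local efficiency of $I_n^{PR}$ is
$$
e_{PR}=\frac{\langle\psi_{PR},h_0\rangle^2}{\|\psi_{PR}\|^2\|h_0\|^2},
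$$
where $\psi_{PR}$ is the projection of $\Psi_{PR}$.

\begin{theorem}\label{eff}
Let $\varepsilon>0$ and finitely many regular families be given. There is a statistic $T_n$, built from finitely many kernels of degree three in $\K_3$, whose slope is positive at every continuous alternative and whose local efficiency
$$
\liminf_{\theta\to0}\frac{c_T(P_\theta)}{2K(\theta)}
$$
is at least $e_{PR}$ for every regular family and at least $1-\varepsilon$ for the given ones.
\end{theorem}

\begin{proof}
Let $V$ be the linear space of projections of symmetric centred kernels of degree three in $\K_3$. The identity $b_\Phi(\Ex_\lambda)=0$ and its derivative at $\lambda=1$ show that $V\subset\{1,y\}^\perp$. We first prove that $V$ is dense in this space.

Let $f$ be orthogonal to $1$, $y$ and $V$. Then $\E\big[\Phi(\xi_1,\xi_2,\xi_3)\sum_kf(\xi_k)\big]=0$ for every $\Phi\in\K_3$ of degree three. Apply this to the real and imaginary parts of $y_1^{is}y_2^{it}y_3^{-i(s+t)}$. The continuous function $\gamma(s)=\E[f(\xi_1)\xi_1^{is}]/\Gamma(1+is)$ then satisfies
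$$
\gamma(s)+\gamma(t)+\gamma(-s-t)=0,\qquad s,t\in\mathbb R,
$$
and so it is linear. The function $y-1$ corresponds to $\gamma(s)=is$. By uniqueness of the Fourier transform, $f$ is a multiple of $y-1$, and hence $f=0$.

We can therefore choose symmetric centred kernels $\Phi_1,\dots,\Phi_r\in\K_3$ of degree three, with projections $\phi_j$ of norm $\frac13$, such that $\Phi_1$ is a multiple of $\Psi_{PR}$ and
\begin{equation}\label{corr}
\max_{j\le r}\frac{\langle\phi_j,h_0\rangle^2}{\|\phi_j\|^2\|h_0\|^2}
\end{equation}
exceeds $1-\varepsilon$ for each given family. Add to them the two kernels \eqref{pair}, symmetrized, and form $T_n$. Its slope is positive at every continuous alternative by Theorems~\ref{two} and \ref{slope}.

By the theorem of Nikitin and Ponikarov \cite{NP}, see also \cite[Theorem 2]{N17}, a bounded centred kernel $\Phi$ of degree $m$ with projection $\phi\ne0$ satisfies under $H_0$
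$$
\lim_{n\to\infty}n^{-1}\ln\P\{U_n(\Phi)\ge a\}\sim-\frac{a^2}{2m^2\|\phi\|^2},\qquad a\downarrow0 .
$$
For $\pm\Phi_1,\dots,\pm\Phi_r$ the right-hand side equals $-a^2/2$. Each kernel in \eqref{pair} takes values in an interval of length less than $1$, so \eqref{hoef} bounds its exponent by $-2a^2/3$. Consequently, under $H_0$,
$$
\limsup_{n\to\infty}n^{-1}\ln\P\{T_n\ge a\}\le-\tfrac12a^2(1+o(1)),\qquad a\downarrow0 .
$$
For any regular family and $j\le r$, the a.s.\ limit of $T_n$ under $P_\theta$ is at least
$$
|b_{\Phi_j}(P_\theta)|=3|\theta\langle\phi_j,h_0\rangle|+o(\theta).
$$
Hence $c_T(P_\theta)\ge\theta^2\langle\phi_j,h_0\rangle^2/\|\phi_j\|^2+o(\theta^2)$, and the local efficiency is at least \eqref{corr}. The term $j=1$ in \eqref{corr} equals $e_{PR}$.
\end{proof}

Since $9\|\psi_{PR}\|^2=5/108$ by \cite{NV}, the simplest statistic produced by this proof is
$$
T_n=\max\Big\{\sqrt{108/5}\;|U_n(\Psi_{PR})|,\ |U_n(\Psi_1)|,\ |U_n(\Psi_2)|\Big\}.
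$$
It has the same degree as $I_n^{PR}$, at least the same local efficiency under every regular alternative, and a positive slope under every continuous one. By Theorem~\ref{main}, the last property cannot be obtained at this degree from one kernel or from Puri--Rubin ranks alone.

\end{document}
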